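\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[top=3cm,bottom=2cm,left=3cm,right=2cm]{geometry}

\def\U{\mathcal U}
\def\LL{\mathcal L}
\def\PP{\mathcal P}
\def\R{\mathcal R}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\FDP{\mathrm{FDP}}
\def\ee{\mathrm e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{How Many Hidden Positives Can Be Certified\\ in Positive-Unlabeled Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods of positive-unlabeled (PU) learning start by choosing unlabeled observations that will be treated as positive. Teisseyre, Furma\'nczyk and Mielniczuk bounded the probability that the $k$ top-ranked unlabeled observations are all positive, assuming that the posterior probability is known and satisfies a dominance condition. We ask how large $k$ can be when this guarantee has to come from the data. It must then hold for every distribution with a given class prior in which labeled examples are selected completely at random. For each distribution we find the critical order of $k$, which solves an explicit equation. Unless the positive class contains a pure region, we also find the exact asymptotic value of the best probability of certifying $k$ observations. In the extreme case of the dominance condition the answer is of order $n^{1/3}$, compared with $n^{1/2}$ for a known posterior. We propose a simple procedure which is valid for every sample size and reaches the critical order when its ranking is accurate. It draws at random from a pool whose false discovery rate is controlled without any labeled negative example. Taking the top-ranked observations instead fails at small error levels, however large the sample is.
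\end{abstract}

\section{Introduction}

In positive-unlabeled (PU) learning some positive observations carry a label, and all other observations are pooled in one unlabeled set \cite{EN,BD}. One often wants to name positives hidden in that set, either to train a classifier on them or because they are the objects of interest, such as unreported cases of a disease. The usual assumption is SCAR (Selected Completely at Random), under which every positive has the same probability $c$ of being labeled.

Teisseyre, Furma\'nczyk and Mielniczuk \cite{TFM} use such a selection as the first step of their test of SCAR. They assume that the class prior $\pi$ is known, rank the $m$ unlabeled observations by the posterior probability of being labeled, and take the top $k$. Their Theorem 3 states that all $k$ are positive with probability at least
\begin{equation}\label{eq:TFM}
\prod_{i=1}^k\Big(1-\frac{i}{m+1}\Big),
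\end{equation}
which allows $k$ of order $\sqrt m$. The theorem requires the true posterior and a stochastic dominance condition on its distribution. A user usually has an estimated ranking and does not know whether the condition holds. How many observations can this user declare positive, if the probability of even one mistake must be at most $\beta$?

Existing methods address different questions. Conformal selection and novelty detection \cite{Bates,MR,Marandon,JC} control false discoveries in finite samples, but they calibrate on examples of the class to be kept out. Here that is the negative class, of which no example is available. With positive examples only, Claesen et al.\ \cite{Claesen} bound the performance curves of a given classifier, and Wawrze\'nczyk and Mielniczuk \cite{WM} derive a population rule for the false omission rate together with its empirical version. Liu et al.\ \cite{Liu} guarantee the fraction of negatives that are screened out. Choi \cite{Choi} studies robust selection when the observable distributions are known, and Reeve et al.\ \cite{RCS} select regions of high posterior probability from fully labeled data under smoothness assumptions. To our knowledge, the number of hidden positives that can be certified has not been studied.

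In this work we determine this number. Let $r(x)$ be the probability that an unlabeled observation with features $x$ is negative, and let $t_n$ solve
\[
n\,c(1-c)\,E\big(t_n-r(X)\big)_+^2=1 .
\]
The critical order of $k$ is $1/t_n$; Table \ref{tab:ex} gives three examples. Our procedure needs only $\pi$ or $c$ and is valid in finite samples (Theorem \ref{th:valid}). With an accurate ranking it succeeds below the critical order, while above that order no valid rule does asymptotically better than tossing a coin with success probability $\beta$ (Theorem \ref{th:order}). At the critical order we give a formula for the optimal probability of success (Theorem \ref{th:exact}). Finally, we show that valid rules can rarely afford to insist on the top-ranked observation (Theorem \ref{th:top}).

\begin{table}[h]
\centering
\caption{Critical number of certified positives, derived in Section \ref{sec:ex}. Here $m=n(1-c\pi)$.}
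\label{tab:ex}
\begin{tabular}{ll}
\toprule
Distribution & Asymptotic value of $1/t_n$\\
\midrule
Disjoint classes & $\{n\pi c(1-c)\}^{1/2}$\\
Equality in the dominance condition of \cite{TFM} & $(cm/3)^{1/3}$\\
Gaussian classes at Mahalanobis distance $\Delta$ & $\frac{\pi(1-c)}{1-\pi}\exp\big(\Delta\sqrt{2\log n}-\frac32\Delta^2\big)$\\
\bottomrule
\end{tabular}
\end{table}

Several ideas come from elsewhere. Reverse martingale proofs of false discovery rate control go back to \cite{STS,BC}, and revealing labels one at a time is taken from \cite{LF}. Exponential supermartingales and e-values were used to bound false discovery proportions in \cite{KR,Xu}. Theorem \ref{th:exact} pairs a least favorable distribution with a linear statistic, as in \cite{Donoho}, and its error constraint is akin to the average outgoing quality limit of acceptance sampling \cite{DR}.

\section{Background}

\subsection{Positive-unlabeled learning}

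Let $(X_i,Y_i,S_i)$, $i=1,\ldots,n$, be iid. Here $X$ is the feature vector, $Y\in\{0,1\}$ is the class, and $S\in\{0,1\}$, $S\le Y$, is the label indicator. Only the pairs $(X_i,S_i)$ are observed. We write $\LL=\{i:S_i=1\}$, $\U=\{i:S_i=0\}$, $\PP=\{i:Y_i=1\}$ and $\pi=P(Y=1)$.

\begin{assumption}[SCAR]
The propensity score $e(x)=P(S=1|X=x,Y=1)$ equals a constant $c$.
\end{assumption}

Put $y(x)=P(Y=1|X=x)$, $s(x)=P(S=1|X=x)$ and $r(x)=P(Y=0|S=0,X=x)$. Under SCAR with $c<1$, Bayes' formula gives
\begin{equation}\label{eq:rs}
s=cy=\frac{c(1-r)}{1-cr},\qquad 1-y=\frac{(1-c)r}{1-cr}.
\end{equation}
Given the observed data, the classes of the unlabeled observations are independent, and the $i$th one is negative with probability $r(X_i)$.

\subsection{Certification rules}

Fix $\beta\in(0,1)$. A \emph{rule} maps the observed data, and possibly independent random numbers, to a set $\R\subseteq\U$. It may abstain by returning $\R=\emptyset$. The rule is \emph{valid} on a family $\M$ of distributions if
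\[
Q(\R\text{ contains a negative observation})\le\beta\qquad\text{for every }Q\in\M .
\]
We consider the families $\M_\pi$, $\M_c$ and $\M_{c,\pi}=\M_c\cap\M_\pi$ of all SCAR distributions with the indicated parameters. Nothing else is assumed about the features. For the true distribution $P$, the quantity of interest is
\[
p_n(k)=\sup\{P(|\R|\ge k):\ \R\text{ is valid on }\M\}.
\]
Any rule that abstains with probability $1-\beta$ is valid, so a success probability of $\beta$ is trivial.

Some knowledge of $\pi$ or $c$ is necessary, for the reason that makes $\pi$ unidentifiable \cite{BLS}. Replacing $Y$ by $S$ gives a SCAR distribution with $c=1$, the same observed data and no hidden positives. Hence a rule valid for all SCAR distributions has $P(\R\neq\emptyset)\le\beta$ for every $P$.

\section{Certifying positive observations}

The procedure has two steps. Step (1) finds a pool $\C\subseteq\U$ whose false discovery proportion
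\[
\FDP=\frac{|\C\setminus\PP|}{\max(|\C|,1)}
\]
has expectation at most $\alpha=\beta/k$. Step (2) draws $k$ members of the pool at random.

For $q\in(0,1)$ let $j(q)=(1-\alpha)/\{\alpha(1-q)\}$. If $c$ is known, put $\widehat c=c$. If $\pi$ is known, put
\begin{equation}\label{eq:chat}
\widehat c=\min\{q\in(0,1):\ n\pi q\ge|\LL|+1+j(q)/2\},
\end{equation}
and abstain if there is no such $q$. This is a slightly inflated version of the usual estimator $|\LL|/(n\pi)$. Write $j=j(\widehat c)$. A set with $L$ labeled and $U$ unlabeled members is \emph{accepted} if
\begin{equation}\label{eq:accept}
L>j\qquad\text{and}\qquad (1-\alpha)U\le\frac{1-\widehat c}{\widehat c}\sqrt{L(L-j)} .
\end{equation}
With $L$ in place of the square root, the right-hand side would be the natural estimate of the number of hidden positives in the set.

We start from the whole sample and remove observations until the remaining set is accepted. The next observation to be removed may depend on all the $X_i$, on $|\LL|$, on the labels of the observations already removed, and on anything independent of the sample. We call such an order \emph{admissible}. The basic example is the increasing order of a score $\widehat s(X_i)$ trained on separate data, with ties broken by index. The cost is then that of one sort. A score fitted to all labels of the same sample does not in general give an admissible order.

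\begin{algorithm}
\caption{Certifying $k$ hidden positives}\label{alg}
\KwIn{PU data, target $k$, level $\beta$, either $\pi$ or $c$, an admissible order}
Set $\alpha=\beta/k$ and compute $\widehat c$ and $j$. If $\widehat c$ is undefined, return $\C=\R=\emptyset$\;
Set $A=\{1,\ldots,n\}$\;
\While{$A\neq\emptyset$ and $A$ does not satisfy (\ref{eq:accept})}{remove the next observation from $A$\;}
Set $\C=A\cap\U$\;
\KwOut{a uniformly drawn $k$-element subset $\R$ of $\C$ if $|\C|\ge k$, and $\R=\emptyset$ otherwise}
\end{algorithm}

\section{Theoretical justifications}

\subsection{Validity in finite samples}

For real $j>0$ and integers $0\le L\le N$ define
\[
M_j(L,N)=\mathbf 1\{L>j\}\prod_{i=L+1}^N\Big(1-\frac ji\Big).
\]
For an integer $j<L$, this is the probability that $j$ out of $N$ positives, chosen at random, all belong to a given set of $L$ labeled ones.

\begin{lemma}\label{lem:M}
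\begin{enumerate}[label=(\roman*)]
\item Let $L_h$ and $N_h$ be the numbers of labeled and of positive observations left after $h$ removals in an admissible order. Conditionally on all $X_i$, all $Y_i$ and $|\LL|$, the sequence $M_j(L_h,N_h)$ is a supermartingale.
\item If $L>j$ and $\ell=\sqrt{L(L-j)}$, then $M_j(L,N)\ge\{1+(N-L)/\ell\}^{-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The conditioning fixes $j$. Condition also on the auxiliary randomness and on the labels removed so far. This fixes the next observation. By SCAR and induction, the $L$ remaining labels form a uniformly distributed subset of the $N$ remaining positives. Nothing changes if the next observation is negative, and the sequence stays at zero if $L\le j$. Otherwise the next observation is labeled with probability $L/N$, and the expected new value is at most
\[
M_j(L,N)\Big(\frac LN\cdot\frac{1-j/L}{1-j/N}+\frac{N-L}{N}\cdot\frac1{1-j/N}\Big)=M_j(L,N).
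\]

(ii) The logarithmic mean is at least the geometric mean, so $-\log(1-j/i)\le j/\sqrt{i(i-j)}$. The derivative of $\sqrt{i(i-j)}$ in $i$ is at least $1$, so $\sqrt{i(i-j)}\ge\ell+i-L$ for $i\ge L$. Thus
\[
-\log M_j(L,N)\le\sum_{h=1}^{N-L}\frac j{\ell+h}\le j\log\Big(1+\frac{N-L}\ell\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:valid}
Assume SCAR, and let the pool be computed from the true $\pi$ or the true $c$. For every $n$, every $\alpha\in(0,1)$ and every admissible order,
\begin{equation}\label{eq:expmom}
E\big[\exp(\FDP/\alpha-1)\,\mathbf 1\{\C\neq\emptyset\}\big]\le1 .
\end{equation}
In particular $E(\FDP)\le\alpha$ and $P(\FDP\ge x\alpha)\le\ee^{1-x}$ for all $x>0$. Algorithm \ref{alg} is valid on $\M_\pi$ or $\M_c$, respectively.
\end{theorem}

\begin{proof}
Suppose that $\C\neq\emptyset$, and let $L$, $U$, $N$ and $\ell$ refer to the accepted set. Then $N-L=(1-\FDP)U$, and (\ref{eq:accept}) gives
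\[
\widehat c\Big(1+\frac{N-L}\ell\Big)\le\widehat c+(1-\widehat c)\frac{1-\FDP}{1-\alpha}=1-\frac{\FDP/\alpha-1}{j}.
\]
By Lemma \ref{lem:M}(ii) and $1-x\le\ee^{-x}$, we obtain $\exp(\FDP/\alpha-1)\le\widehat c^{\,-j}M_j(L,N)$. By Lemma \ref{lem:M}(i) and optional stopping, (\ref{eq:expmom}) follows from
\begin{equation}\label{eq:start}
E\big[\widehat c^{\,-j}M_j(|\LL|,|\PP|)\big]\le1,
\end{equation}
where the integrand is zero when $\widehat c$ is undefined.

For an integer $v\ge0$, a real $a>v$ and $p\in(0,1]$ put
\[
I_p(v,a)=\sum_{h=0}^v\binom ah(1-p)^hp^{a-h},
\]
and let $I_p(-1,a)=I_p(v,\infty)=0$. Differentiating in $p$ shows that $I_p(v,a)$ is the distribution function of the $\mathrm{Beta}(a-v,v+1)$ law at $p$. It therefore lies in $[0,1]$ and is nonincreasing in $a$.

\emph{Known $c$.} Given $|\PP|=N$, the count $|\LL|$ is binomial with parameters $N$ and $c$. For $L>j$ we have $\binom NLM_j(L,N)=\binom{N-j}{N-L}$. The conditional expectation in (\ref{eq:start}) is thus zero if $N\le j$. Otherwise it equals $I_c(v,N-j)\le1$, where $v$ is the largest integer below $N-j$.

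\emph{Known $\pi$.} Write $L=|\LL|$ and $N=|\PP|$. Since $\log(1+j/i)\ge j/(i+j/2)$, comparison with an integral and (\ref{eq:chat}) give
\[
\prod_{i=L+1}^n\Big(1+\frac ji\Big)\ge\Big(\frac{n+1+j/2}{L+1+j/2}\Big)^j\ge(\pi\widehat c)^{-j}.
\]
Together with $1-j/i\le(1+j/i)^{-1}$, this yields
\begin{equation}\label{eq:prior}
\widehat c^{\,-j}M_j(L,N)\le\pi^j\prod_{i=N+1}^n\Big(1+\frac ji\Big).
\end{equation}
The exponent $j$ depends on the data, but the dependence has a favorable sign. Represent $L$ as $\xi_1+\cdots+\xi_N$, with iid Bernoulli$(c)$ variables independent of $N$, and fix the $\xi_i$. Let $j_v$ be the value of $j$ when $N=n-v$, with $j_v=\infty$ if $\widehat c$ is undefined. By (\ref{eq:chat}), $j$ is nondecreasing in $L$, so $j_0\ge j_1\ge\cdots\ge j_n$. For finite $j_v$, the product of $P(N=n-v)$ and the right-hand side of (\ref{eq:prior}) is
\[
\binom{n+j_v}{v}(1-\pi)^v\pi^{n+j_v-v}=I_\pi(v,n+j_v)-I_\pi(v-1,n+j_v).
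\]
For $v\ge1$ we have $I_\pi(v-1,n+j_v)\ge I_\pi(v-1,n+j_{v-1})$. Hence the sum over $v$ is bounded by a telescoping sum equal to $I_\pi(n,n+j_n)\le1$. This proves (\ref{eq:start}).

The bounds on $\FDP$ follow from $x\le\ee^{x-1}$ and Markov's inequality. The expected number of negatives in $\R$ is at most $kE(\FDP)\le\beta$, which gives validity.
\end{proof}

The same proof works when a lower bound on $\pi$ is used in (\ref{eq:chat}). The guarantee also tolerates bounded departures from SCAR. Suppose that $e(x)\le\bar c<1$. Set $Y'=1$ for every labeled observation and, with probability $e(X)(1-\bar c)/\{\bar c(1-e(X))\}$, for each unlabeled positive. Set $Y'=0$ otherwise. Then $Y'\le Y$, and $(X,Y',S)$ satisfies SCAR with frequency $\bar c$. So Algorithm \ref{alg} remains valid when it is run with $\bar c$.

\subsection{The number of observations that can be certified}

From now on $P$ is a fixed SCAR distribution with $c,\pi\in(0,1)$, and $n\to\infty$. The target $k$ may depend on $n$, and implied constants may depend on $P$ and $\beta$.

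\begin{assumption}\label{ass:anchor}
$P(r(X)<t)>0$ for every $t>0$.
\end{assumption}

Without this assumption only boundedly many observations can be certified with nontrivial probability. Indeed, if $r\ge t$ almost surely under some $Q\in\M$, then conditioning on the data shows that every valid rule satisfies
\begin{equation}\label{eq:basic}
(1-\ee^{-kt})\,Q(|\R|\ge k)\le\beta .
\end{equation}
Define
\[
\sigma_n(t)=\big\{nc(1-c)E(t-r(X))_+^2\big\}^{1/2},\qquad t\ge0.
\]
Under Assumption \ref{ass:anchor} this function is convex and strictly increasing, is differentiable for $t>0$, and vanishes at $0$. Thus $\sigma_n(t)/t$ is nondecreasing, and $\sigma_n(t_n)=1$ has a unique solution. We have $t_n\to0$ and
\begin{equation}\label{eq:mass}
nc(1-c)\,t_n^2\,P(r(X)<t_n)\ge1 .
\end{equation}

The next lemma shows that $\sigma_n(t)$ measures how well the data can tell $P$ from a distribution in which no unlabeled observation has risk below $t$. Let $\Phi$ be the standard normal distribution function.

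\begin{lemma}\label{lem:Q}
Let $t=t(n)\to0$ satisfy $\sigma_n(t)\to\sigma<\infty$ and $\sigma_n(t)^2P(r(X)<t)\to0$. There are $Q_n\in\M_{c,\pi}$ under which $r\ge(1-o(1))t$ everywhere, and which have the following property. If the events $E_n$ depend only on the observed data and independent random numbers, then
\[
\limsup Q_n(E_n)\le q\quad\Longrightarrow\quad\limsup P(E_n)\le\Phi\big(\sigma+\Phi^{-1}(q)\big).
\]
\end{lemma}

\begin{proof}
Let $Q^0$ have the same distribution of $X$ and the same $c$ as $P$, with $r$ replaced by $\max(r,t)$. Let $s_0$ be its posterior for $S$, and put $w=(t-r)_+$. By (\ref{eq:rs}), $s-s_0=(1+O(t))c(1-c)w$ uniformly in $x$. The likelihood ratio of $P$ to $Q^0$ for one pair $(X,S)$ is $1+D$, where
\[
D=\frac{(s-s_0)(S-s_0)}{s_0(1-s_0)}\quad\text{on }\{r<t\},\qquad D=0\quad\text{elsewhere}.
\]
Under $Q^0$ we have $ED=0$, $|D|=O(t)$ and $nED^2\to\sigma^2$. The log-likelihood ratio of the sample therefore converges in law to $N(-\sigma^2/2,\sigma^2)$. The Neyman--Pearson lemma and Le Cam's third lemma \cite[Example 6.7]{vdV} give the asserted implication with $Q^0$ in place of $Q_n$. If $\sigma=0$, it holds because the total variation distance tends to zero.

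It remains to restore the class prior. Under $Q^0$ it is $\pi-\delta$ with $0\le\delta=O(Ew)$. By the Cauchy--Schwarz inequality, $n\delta^2=O(\sigma_n(t)^2P(r(X)<t))\to0$. Let $Q_n$ have prior $\pi$ and the same conditional distributions of $(X,S)$ given $Y$ as $Q^0$. Then $Q_n\in\M_{c,\pi}$. The total variation distance between samples from $Q_n$ and $Q^0$ is at most that between their vectors of classes, which is $O(\sqrt n\,\delta)\to0$. The odds $r/(1-r)$ are multiplied by $1-O(\delta)$, so $r\ge(1-O(\delta))t$ under $Q_n$.
\end{proof}

\begin{theorem}\label{th:order}
Let Assumption \ref{ass:anchor} hold. In (i) and (iii), let the order be given by a nonrandom score $\widehat s=\widehat s_n$ with $\sup_x|\widehat s(x)-s(x)|=O(t_n)$, and let either $\pi$ or $c$ be known.
\begin{enumerate}[label=(\roman*)]
\item If $kt_n\to0$, then Algorithm \ref{alg} returns $k$ observations with probability tending to one.
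\item If $kt_n\to\infty$, then all rules valid on $\M_{c,\pi}$ satisfy $\limsup P(|\R|\ge k)\le\beta$.
\item Take two independent samples of size $n$ and any sequence $\gamma_n\to\infty$. Let $\widehat k$ be the largest $k$ for which Algorithm \ref{alg} does not abstain on the first sample, or $0$ if there is none. Then $\widehat kt_n$ is bounded away from $0$ and $\infty$ in probability. Run on the second sample with $k=\max(1,\lfloor\widehat k/\gamma_n\rfloor)$, the algorithm is valid and abstains with probability tending to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $t_n=o(\alpha)$. By (\ref{eq:rs}) and the assumption on $\widehat s$, some upper level set $B$ of $\widehat s$ contains $\{r<t_n\}$ and has $s=c-O(t_n)$ on it. Put $p=P(X\in B)$. By (\ref{eq:mass}), $np\alpha^2\to\infty$. Let $L$ and $U$ count the labeled and unlabeled observations in $B$. Chebyshev's inequality gives
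\[
L=npc\,(1+o_P(\alpha)),\qquad U=np(1-c)(1+o_P(\alpha)),\qquad|\LL|=n\pi c\,(1+o_P(\alpha)).
\]
For $q$ near $c$ we have $j(q)=O(1/\alpha)=o(np\alpha)$. So for each small $\varepsilon>0$, the value $q=c(1+\varepsilon\alpha)$ satisfies the inequality in (\ref{eq:chat}) with probability tending to one. Every solution is also at least $|\LL|/(n\pi)$. Hence $\widehat c=c+o_P(\alpha)$, and
\[
\frac{1-\widehat c}{\widehat c}\sqrt{L(L-j)}=U(1+o_P(\alpha)).
\]
Thus $\{i:X_i\in B\}$ is accepted with probability tending to one. The algorithm then stops at this set or at a larger one, so $|\C|\ge U$. Finally, $U/k\to\infty$ in probability.

(ii) Put $t=\sqrt{t_n/k}$. Then $kt\to\infty$ and $\sigma_n(t)\le t/t_n\to0$. Apply (\ref{eq:basic}) to the distributions $Q_n$ of Lemma \ref{lem:Q}, and use the lemma with $\sigma=0$ and $q=\beta$.

(iii) By (i), $P(\widehat k\ge k)\to1$ whenever $kt_n\to0$. Now let $kt_n\to\infty$. Neither $\widehat c$ nor $j$ increases with $\alpha$, so a set accepted at one level is accepted at every larger level. Hence $\widehat k\ge k$ implies that the pool $\C$ at level $\beta/k$ is nonempty. Take $t$ and $Q_n$ as in (ii). Under $Q_n$ the conditional expectation of $\FDP$, given data with a nonempty pool, is at least $(1-o(1))t$. Theorem \ref{th:valid} gives $Q_n(\C\neq\emptyset)\le(1+o(1))\beta/(kt)\to0$, and Lemma \ref{lem:Q} gives $P(\widehat k\ge k)\to0$. This proves the first assertion. The other two follow from Theorem \ref{th:valid} and from (i), by conditioning on the first sample.
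\end{proof}

Since $\gamma_n$ may grow arbitrarily slowly, choosing $k$ from the data costs no logarithmic factor. By (\ref{eq:mass}), $t_n\ge2n^{-1/2}$, so a score estimated uniformly at the parametric rate from separate data is accurate enough. A poor score can make the algorithm abstain, but it does not affect validity.

\subsection{The optimal probability of success}

We now treat the remaining case, in which $k$ is of order $1/t_n$. Put $u_\beta=-\log(1-\beta)$ and
\[
z(u)=\Phi^{-1}\Big(\frac{\beta}{1-\ee^{-u}}\Big),\qquad u>u_\beta .
\]

\begin{theorem}\label{th:exact}
Let Assumption \ref{ass:anchor} hold, let $P(r(X)=0)=0$, and let $kt_n$ stay bounded away from $0$ and $\infty$. For each of the families $\M_\pi$, $\M_c$ and $\M_{c,\pi}$,
\[
p_n(k)=\Phi(\psi_n)+o(1),\qquad\text{where}\quad\psi_n=\min_{u>u_\beta}\big\{\sigma_n(u/k)+z(u)\big\}.
\]
\end{theorem}

\begin{proof}
Write $f(u)=\sigma_n(u/k)$ and $\lambda=c(1-c)$. The function $z$ is convex. Indeed, $-\log(1-\ee^{-u})$ is convex, and $\Phi^{-1}\circ\exp$ is increasing and convex, being the inverse of the increasing concave function $\log\Phi$. The sum $f+z$ tends to infinity at both ends of its domain. So it has a minimizer $u_n$, and $f'(u_n)=-z'(u_n)$.

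We may argue along subsequences. We have $\psi_n\ge\Phi^{-1}(\beta)$, and we first suppose that $\psi_n$ is bounded above. Note that $z\ge\Phi^{-1}(\beta)$, $f\ge0$, and $f(u)\ge u/(kt_n)$ for $u\ge kt_n$. Hence $f(u_n)$ is bounded and $u_n$ stays in a compact subset of $(u_\beta,\infty)$. We may assume that both converge.

\emph{Upper bound.} Lemma \ref{lem:Q} applies with $t=u_n/k$, because $P(r(X)<t)\to0$. By (\ref{eq:basic}), a rule valid on $\M_{c,\pi}$ has $Q_n(|\R|\ge k)\le\Phi(z(u_n))+o(1)$. Therefore $P(|\R|\ge k)\le\Phi(\psi_n)+o(1)$. This covers the two larger families as well.

\emph{Construction of a rule.} Put $\omega=1/f'(u_n)$ and $\theta=u_n+\omega z(u_n)$. Both converge, and $\omega$ has a positive limit. The function $\mu\mapsto(\theta-\mu)/\omega$ is the tangent to $z$ at $u_n$. By convexity it lies below $z$, and hence
\begin{equation}\label{eq:tangent}
(1-\ee^{-\mu})\,\Phi\Big(\frac{\theta-\mu}\omega\Big)\le\beta\qquad\text{for all }\mu\ge0 .
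\end{equation}
For $\mu\le u_\beta$ this holds because the first factor is at most $\beta$.

Let $\bar u$ be the smallest $u\ge u_n$ with $f(u)\ge k^{-1/3}$. Convexity of $f$ gives $\bar u\le u_n+\omega k^{-1/3}$ and $f'(\bar u)\ge1/\omega$. Put $t=\bar u/k$ and $w=(t-r)_+$, where $r$ is the fixed function belonging to $P$. Then
\begin{equation}\label{eq:ff}
f(\bar u)^2=n\lambda E_Pw^2,\qquad kf(\bar u)f'(\bar u)=n\lambda E_Pw .
\end{equation}
Define
\[
a_i=\frac{w(X_i)}{\sum_lw(X_l)},\qquad T=\frac k\lambda\sum_ia_i(c-S_i),\qquad V=\frac{k^2}\lambda\sum_ia_i^2 .
\]
Let $\eta=\eta_n\to0$ be a slowly decreasing sequence, specified below. The rule acts as follows.
\begin{enumerate}[label=(\alph*)]
\item Abstain unless $\sum_lw(X_l)>0$, $k\max_ia_i\le\eta$ and $V\le\omega^2+\eta$.
\item Draw $G\sim N(0,(\omega^2-V)_+)$ and abstain unless $T+G\le\theta$.
\item Mark each index $i$ independently with probability $(1+\eta)ka_i/(1-c)$, and return the marked unlabeled observations.
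\end{enumerate}

\emph{Its error probability.} Since $P(r(X)<t_n)\to0$, (\ref{eq:mass}) gives $k=o(\sqrt n)$. Choose $h_n$ with $kh_n\to0$ and $\sqrt n\,h_n\to\infty$. Let $Q$ be any SCAR distribution whose labeling frequency $c'$ satisfies $|c'-c|\le2h_n$. Condition on all $X_i$ and $Y_i$, suppose that (a) is passed, and put
\[
\mu=\frac k{1-c}\sum_ia_i(1-Y_i).
\]
The estimates that follow are uniform in $Q$ and in the conditioning. The statistic $T$ is a sum of independent terms of size $O(\eta)$. Its mean is $\mu+O(kh_n)$, and its variance is
\[
\frac{k^2c'(1-c')}{\lambda^2}\sum_ia_i^2Y_i=(1+o(1))(V-\varepsilon),\qquad\text{where }0\le\varepsilon\le\eta\mu/c .
\]
Thus the variance of $T+G$ is always at most $\omega^2+o(1)$, and it equals $\omega^2+o(1)$ for bounded $\mu$. The central limit theorem for bounded $\mu$ and Chebyshev's inequality for large $\mu$ give
\begin{equation}\label{eq:clt}
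Q\big(T+G\le\theta\,\big|\,(X_i,Y_i)_{i\le n}\big)=\Phi\Big(\frac{\theta-\mu}\omega\Big)+o(1).
\end{equation}
The marks are conditionally independent of $T+G$, and each has probability $O(\eta)$. So some negative observation is marked with probability $1-\ee^{-(1+O(\eta))\mu}=1-\ee^{-\mu}+o(1)$. By (\ref{eq:tangent}), the error probability is at most $\beta+o(1)$ uniformly over these $Q$, which include all of $\M_c$.

For $\M_\pi$, we also abstain when $|\LL|/(n\pi)$ differs from $c$ by more than $h_n$. Under $P$ this has probability $o(1)$. Under $Q\in\M_\pi$ with $|c'-c|>2h_n$, it has probability at least $1-1/(4n\pi^2h_n^2)$. So in both cases the worst error probability is at most $\beta+\varepsilon_n$ for some $\varepsilon_n\downarrow0$. Keeping the output only with probability $\beta/(\beta+\varepsilon_n)$ makes the rule valid.

\emph{Its success probability under $P$.} We have $0\le w\le t=O(1/k)$. By (\ref{eq:ff}), $nEw^2\ge k^{-2/3}$, and so $nEw\ge nEw^2/t\ge k^{1/3}/\bar u$. By Chebyshev's inequality, $\sum_iw(X_i)$ and $\sum_iw(X_i)^2$ equal their expectations times $1+o_P(1)$. Consequently
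\[
k\max_ia_i=O_P(k^{-1/3}),\qquad V=\frac{1+o_P(1)}{f'(\bar u)^2}\le\omega^2+o_P(1).
\]
Choose $\eta\to0$ so slowly that (a) is passed with probability tending to one and $k\eta^2\to\infty$. Given all $X_i$ and $Y_i$, the number of marked unlabeled observations is a sum of independent indicators with mean at least $(1+\eta)k$. It is therefore at least $k$ with probability tending to one.

It remains to examine (b). By (\ref{eq:rs}), the variable $k\sum_iw(X_i)(1-Y_i)/\{(1-c)nEw\}$ has mean $(1+O(t))\mu_n$, where
\[
\mu_n=\frac{kE(wr)}{Ew}=\bar u-\frac{kEw^2}{Ew}=\bar u-\frac{f(\bar u)}{f'(\bar u)} .
\]
Its summands are independent, nonnegative and $O(k^{-1/3})$, so its variance tends to zero. Hence $\mu=\mu_n+o_P(1)$. If $\bar u=u_n$, then $(\theta-\mu_n)/\omega=\psi_n$. Otherwise $f(u_n)<k^{-1/3}$ and $\mu_n\le u_n+\omega k^{-1/3}$, so $(\theta-\mu_n)/\omega\ge\psi_n-2k^{-1/3}$. By (\ref{eq:clt}), $P(|\R|\ge k)\ge\Phi(\psi_n)-o(1)$.

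\emph{The case $\psi_n\to\infty$.} Only the lower bound needs proof. The function $f+z$ is jointly convex in $(u,\log\beta)$. So $\psi_n$ is a finite convex function of $\log\beta$, and hence it is continuous in $\beta$. Fix $K>0$. Taking $u=kt_n$ shows that $\psi_n<K$ when the level is a sufficiently small constant. For large $n$ there are therefore levels $\beta_n<\beta$, bounded away from zero, at which $\psi_n=K$. The construction above applies without change to a convergent subsequence of these levels. A rule valid at level $\beta_n$ is valid at level $\beta$, so $\liminf p_n(k)\ge\Phi(K)$. Letting $K\to\infty$ ends the proof.
\end{proof}

The rule constructed in this proof is valid for the whole family, but its weights are tuned to $P$. Theorem \ref{th:exact} thus describes the power envelope over all valid rules. For Algorithm \ref{alg} we claim only the optimal order.

\subsection{Rules that take the top of the ranking}

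The random draw in step (2) may seem wasteful, since the highest-ranked members of the pool are the most likely to be positive under $P$. However, the data say little about the region occupied by the first few observations. This is related to the limits of distribution-free inference for binary regression \cite{Barber}.

\begin{theorem}\label{th:top}
Let $\zeta$ be a fixed score such that $\zeta(X)$ has a continuous distribution under $P$. Consider rules valid on $\M_{c,\pi}$ whose output, when nonempty, contains the unlabeled observation with the largest score. With $b=\lceil\log_2(1/\beta)/(1-c)\rceil$,
\[
\limsup P(\R\neq\emptyset)\le(2+\ee b)\beta=O\big(\beta\log(1/\beta)\big)\qquad(\beta\to0).
\]
\end{theorem}

\begin{proof}
Let $a=\log(1/\beta)$, and choose an upper level set $B$ of $\zeta$ with $nP(X\in B,S=0)=a$. Let $L$ and $U$ count the labeled and unlabeled observations in $B$. Then $P(U=0)\le\ee^{-a}=\beta$. Since $s\le c$, we have $EL\le ac/(1-c)$, and
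\[
P(L\ge b)\le2^{-b}E2^L\le2^{-b}\ee^{ac/(1-c)}\le\beta .
\]
Obtain $Q^0$ from $P$ by multiplying $y$ by $1-1/b$ on $B$. Under $Q^0$ we have $r\ge1/b$ on $B$, and the class prior is $\pi-O(1/n)$. Restore the prior as in the proof of Lemma \ref{lem:Q}. On the event $F=\{\R\neq\emptyset,\ U\ge1\}$ the output contains an observation from $B$, so validity gives $Q^0(F)\le b\beta+o(1)$. On $\{L<b\}$ the likelihood ratio of $P$ to $Q^0$ for the observed data is at most $(1-1/b)^{-(b-1)}\le\ee$, read as $1$ when $b=1$. Hence $P(\R\neq\emptyset)\le2\beta+\ee b\beta+o(1)$.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the results analytically for the three distributions in Table \ref{tab:ex}.

\subsection{Disjoint classes}

If $Y$ is a function of $X$, then $r=0$ with probability $\pi$ and $r=1$ otherwise. For large $n$ we get $1/t_n=\{n\pi c(1-c)\}^{1/2}$. Someone who knows $s$ can name all hidden positives, of which there are about $n\pi(1-c)$. By Theorem \ref{th:order}, the number that can be certified is of order $\sqrt n$. By (\ref{eq:mass}), no distribution allows a larger order.

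\subsection{The dominance condition}

The condition behind (\ref{eq:TFM}) concerns $h(1-r(X))$, where $h(z)=P(Y=1|1-r(X)=z,S=0)$. By the tower property $h(z)=z$, so the condition reads $P(r(X)<t|S=0)\ge t$ for $t\in[0,1]$.

Consider the case of equality, which is possible when $\pi=1/(2-c)$. By (\ref{eq:rs}), $r(X)$ then has density $(1-c\pi)(1-c\rho)/(1-c)$ at $\rho\in[0,1]$. Thus $\sigma_n(t)^2=(1+O(t))\,cmt^3/3$ with $m=n(1-c\pi)$, and $1/t_n\sim(cm/3)^{1/3}$. For $k\sim x(cm/3)^{1/3}$ with $x>0$, Theorem \ref{th:exact} gives
\[
p_n(k)\longrightarrow\min_{u>u_\beta}\Phi\Big(\Big(\frac ux\Big)^{3/2}+\Phi^{-1}\Big(\frac\beta{1-\ee^{-u}}\Big)\Big).
\]
By comparison, (\ref{eq:TFM}) stays above $1-\beta$ up to $k\sim(2u_\beta m)^{1/2}$. Requiring the guarantee to come from the data lowers the exponent from $1/2$ to $1/3$.

\subsection{Gaussian classes}

Let the classes be Gaussian with a common covariance matrix and Mahalanobis distance $\Delta>0$, as in the data set Art1 of \cite{TFM}. The log-likelihood ratio $\Lambda$ of the two classes is $N(\Delta^2/2,\Delta^2)$ in the positive class, and $r/(1-r)=\rho\,\ee^{-\Lambda}$ with $\rho=(1-\pi)/\{\pi(1-c)\}$. Put $v=\log(\rho/t)$. For small $t$,
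\[
(t/v)^2P\big(r(X)<t(1-1/v)\big)\le E(t-r(X))_+^2\le t^2P(r(X)<t).
\]
The normal tail estimate, applied to both sides, gives
\[
\log\sigma_n(t)^2=\log n-2v-\frac{(v-\Delta^2/2)^2}{2\Delta^2}+O(\log v).
\]
At $t=t_n$ we obtain $v=\Delta\sqrt{2\log n}-\frac32\Delta^2+o(1)$, which is the entry in Table \ref{tab:ex}. The same expansion shows that $\sigma_n(xt_n)$ tends to $0$ for $x<1$ and to $\infty$ for $x>1$. So if $kt_n\to x\in(0,\infty)$, Theorem \ref{th:exact} gives
\[
p_n(k)\longrightarrow\min\Big\{1,\frac\beta{1-\ee^{-x}}\Big\}.
\]
The largest number that can be certified with probability tending to one is therefore $(1+o(1))u_\beta/t_n$. It grows more slowly than every power of $n$.

\section{Conclusions}

Under SCAR with a known class prior, the number of unlabeled observations that can be certified as positive is of order $1/t_n$. It is determined by the distribution of $r(X)$ near zero, and its order never exceeds $\sqrt n$. When there is no pure positive region, the optimal probability of success has an explicit asymptotic form, which is the same whether one knows $\pi$, $c$ or both. The optimal order is reached by drawing at random from a large pool. The pool is also useful in its own right, as an estimate of the hidden positives with a finite-sample bound on the false discovery rate.

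Validity of Algorithm \ref{alg} does not depend on the quality of the ranking, but our guarantee on its yield does. We have not determined how much is lost when the ranking must be learned at a nonparametric rate, or whether a single rule can attain the envelope of Theorem \ref{th:exact} for many distributions at once.

\end{document}
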